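# When Errors Cannot Be Beneficial: A Classification of Learning Rules for Imperfect Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient can increase a ground truth reward faster when trained on an incorrect proxy than when trained on the ground truth itself. We ask which learning algorithms are free of this effect. Call a learning rule *truthful* if no proxy outperforms the ground truth, for any initial policy and training time. We classify the truthful rules within a broad class whose updates are analytic in the policy and may depend arbitrarily on the reward. With three or more outputs, they are exactly the *quantile rules*, under which the probability of exceeding any reward threshold follows one scalar differential equation. Iterated Best-of-$N$ is an example. Consequently, no choice of features or group advantage estimator removes beneficial errors from linear softmax policy gradient, and natural gradient GRPO is free of them only at group size two. In multi-turn environments, the class contains a truthful rule if and only if no decision is followed by a random event with two outcomes that each lead to another decision. Outside the class, we construct a truthful procedure for every finite environment. We then derive implications for ranking accuracy and for partial rewards.

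## 1 Introduction

Reinforcement learning for language models optimizes a *proxy* reward, such as a learned reward model, in place of the *ground truth* reward that one cares about. Efforts to improve proxies usually presume that the ground truth would be the best reward to train on. Shang et al. [1] showed that this is false for policy gradient. An output of mediocre quality can stall optimization, and a proxy that wrongly penalizes it can reach high ground truth reward sooner. They call such reward errors *beneficial*.

One might read a beneficial error as a sign that the algorithm needs repair. There are many candidate repairs, including natural gradients [3], normalized advantages [4], and rank-based advantages [8]. This raises a question that, to our knowledge, has not been asked: *for which learning algorithms is no reward error ever beneficial?* We call such algorithms truthful, since a designer cannot gain by misreporting the reward to them. The closest known result is that of Razin et al. [2], who proved that a perfectly accurate reward model is optimal for Best-of-$N$ sampling.

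We answer the question for all *regular* learning rules, a class that includes policy gradient and natural policy gradient with finite groups of samples (Section 3). Our main result shows that truthfulness determines a rule up to one scalar function and its treatment of ties. A truthful rule must ignore the sizes of reward differences, treat outputs symmetrically, and ignore similarity between outputs. None of these properties is assumed. We also determine exactly which multi-turn environments admit a truthful regular rule. Table 1 gives an overview.

| Learning rule | Can an error be beneficial? |
|---|---|
| Linear softmax policy gradient, any features and group advantages | Yes |
| Natural gradient GRPO, group size at least 3 | Yes |
| Natural gradient GRPO, group size 2 | No |
| Iterated Best-of-$N$ and all other quantile rules | No |
| Every remaining regular rule | Yes |
| Every regular rule in a multi-turn environment with a fork (Section 3.3) | Yes |

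**Table 1: Classification overview.** The first five rows concern a single turn with at least three outputs.

The classification has two applications. For reward model evaluation, we show that under a quantile rule the loss caused by a proxy is exactly a weighted count of the pairs it ranks incorrectly (Section 4). For reward design, we show that partial rewards do not affect how fast a quantile rule learns fully correct outputs. They slow natural gradient GRPO with group size $N$ by a factor of at most $N-1$, which is sharp (Section 5).

## 2 Preliminaries

Fix an input and a set $\mathcal Y$ of $n$ outputs. A policy is a point $\pi$ in the simplex $\mathcal P$ over $\mathcal Y$, and a reward is a vector $r\in[-1,1]^{\mathcal Y}$. We write $e_y$ for a standard basis vector, $1_S$ for the indicator of $S\subseteq\mathcal Y$, and $v(S):=\sum_{y\in S}v(y)$.

A *top set* of $r$ is a set of the form $\{y:r(y)>\tau\}$. The expected value of a ground truth reward $r_{\mathrm G}$ is determined by the probabilities of its top sets:
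$$V_{\mathrm G}(\pi):=\langle r_{\mathrm G},\pi\rangle=-1+\int_{-1}^1\pi(\{y:r_{\mathrm G}(y)>\tau\})\,d\tau. \tag{1}$$

As in [1], we consider expected updates in the limit of small learning rates. A *learning rule* is a map $F$, and training on $r$ means solving $\frac{d}{dt}\pi_t=F(\pi_t,r)$. We denote by $\pi_t^r$ the solution started at $\pi_0$.

**Definition 1.** A proxy $r_{\mathrm P}$ is a *beneficial error* for $r_{\mathrm G}$ if $V_{\mathrm G}(\pi_t^{r_{\mathrm P}})>V_{\mathrm G}(\pi_t^{r_{\mathrm G}})$ for some full-support $\pi_0$ and some $t>0$. A rule is *truthful* if no ground truth reward has a beneficial error.

## 3 Classification of Truthful Learning Rules

Section 3.1 defines the class of rules. Section 3.2 gives the main result, and Section 3.3 treats multi-turn environments.

### 3.1 Technical Setting

**Definition 2.** A learning rule is *regular* if it satisfies the following conditions.

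- **(R1)** Each $F(\cdot,r)$ is real analytic on a neighborhood of $\mathcal P$. It is $L$-Lipschitz on $\mathcal P$, with $L$ independent of $r$.
- **(R2)** $F(\pi,r)$ is tangent to every face of $\mathcal P$ that contains $\pi$. That is, probabilities equal to zero remain zero.
- **(R3)** A policy in the interior of an edge of $\mathcal P$ can be moved toward either endpoint by some reward.

No continuity or symmetry in $r$ is required. Condition (R3) only asks that the rule be able to learn a preference between two outputs.

**Group advantage estimators.** Draw $y_1,\dots,y_N\sim\pi$ independently, with $N\ge2$. An estimator is any bounded map from their rewards to advantages $A_1,\dots,A_N$ that sum to zero. We require that, on non-constant rewards in $\{0,1\}^N$, the rewarded samples receive positive advantage. Examples are RLOO [5] and GRPO [4]. GRPO subtracts the group mean and rescales so that $\sum_iA_i^2=N$, with $A=0$ for constant groups. Define
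$$g(\pi,r):=\mathbb E\Big[\frac1N\sum\nolimits_iA_i\,e_{y_i}\Big].$$
This is a polynomial in $\pi$ with bounded coefficients.

**Policy gradient.** Let $\pi_\theta(y)\propto\pi_0(y)\exp\langle\phi(y),\theta\rangle$, where the features $\phi(y)$ are distinct and have Gram matrix $M$. The expected update of $\theta$ is $\sum_yg(\pi,r)(y)\,\phi(y)$, so
$$F(\pi,r)=\big(\operatorname{diag}(\pi)-\pi\pi^\top\big)M\,g(\pi,r).$$
With RLOO advantages and linearly independent features, this is the gradient flow studied in [1].

**Natural policy gradient.** With one logit per output, preconditioning by the inverse Fisher matrix gives $F=g$. Both this rule and the previous one are regular.

**Limitations.** The policy is the rule's only state, which excludes momentum and features that change during training. We also omit KL regularization and sampling noise.

### 3.2 The Truthful Rules Are the Quantile Rules

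**Definition 3.** A regular rule is a *quantile rule* with *speed* $\psi:[0,1]\to\mathbb R$ if, for all $\pi$, $r$, and $S\subseteq\mathcal Y$,
$$F(\pi,r)(S)\le\psi(\pi(S)),\quad\text{with equality when $S$ is a top set of $r$}. \tag{2}$$

For a reward without ties, Equation (2) determines the update. If $a_y$ is the total probability of the outputs ranked above $y$, then
$$F(\pi,r)(y)=\psi(a_y+\pi(y))-\psi(a_y). \tag{3}$$
Let $\Gamma_t$ denote the flow of $\dot u=\psi(u)$ on $[0,1]$. Every top set $S$ of $r$ satisfies $\pi_t^r(S)=\Gamma_t(\pi_0(S))$.

One example is iterated Best-of-$N$. Here $F(\pi,r)$ is the distribution of the best of $N$ samples minus $\pi$, and $\psi(u)=1-(1-u)^N-u$. Another is the *pairwise rule*
$$F(\pi,r)(y)=\pi(y)\sum\nolimits_z\pi(z)\operatorname{sign}(r(y)-r(z)),$$
for which $\psi(u)=u(1-u)$. Rules of the form (3) are known [10, 14], and their truthfulness is a short extension of the Best-of-$N$ result in [2]. Our contribution is the converse.

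**Theorem 1.** *Let $n\ge3$ and let $F$ be regular. The following are equivalent.*

1. *$F$ is truthful.*
2. *$F$ is a quantile rule.*
3. *Training on $r_{\mathrm G}$ maximizes the probability of every top set of $r_{\mathrm G}$ at every time. This holds for all $r_{\mathrm G}$ and $\pi_0$, even against proxies that change during training.*

*If these conditions fail, there are beneficial errors with $\|r_{\mathrm P}-r_{\mathrm G}\|_\infty$ arbitrarily small. For $n\ge4$, the speeds of quantile rules are exactly the nonzero concave analytic functions on $[0,1]$ that vanish at both endpoints.*

*Proof sketch (full proof in Appendix A.3).* Consider the learning curve $t\mapsto\langle r,\pi_t^r\rangle$. If a slight change in the reward displaces the policy early in training, truthfulness forces that displacement to have no first-order effect on the rest of the curve.

We use this twice. When two outputs are tied, an arbitrarily small change in the reward moves probability between them in either direction. The curve therefore cannot depend on how probability is divided between them. For binary rewards, this produces a single function $\psi$.

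For a reward without ties, we consider a policy supported on the mediocre outputs, meaning all but the best and the worst. Near that policy, every displacement changes the learning curve. Hence the update there cannot vary with the reward unless the ranking changes. Analyticity extends this conclusion to all policies. ∎

**Corollary 1.** *Let $n\ge3$. Linear softmax policy gradient has beneficial errors for every choice of distinct features and every group advantage estimator. Natural policy gradient with GRPO advantages is truthful if and only if $N=2$.*

The second statement cannot be seen from the instantaneous update. For natural gradient GRPO, the Cauchy–Schwarz inequality within each group gives $\langle r_{\mathrm G},g(\pi,r_{\mathrm P})\rangle\le\langle r_{\mathrm G},g(\pi,r_{\mathrm G})\rangle$. So, for every $N$, the ground truth gives the fastest immediate improvement at every policy. For $N\ge3$, a proxy can still win by leading to policies from which learning is faster.

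> **Beneficial errors are the typical case.** With at least three outputs, every regular rule that reacts to the sizes of reward differences among untied outputs has a beneficial error.

### 3.3 Multi-Turn Environments

An *environment* is a finite rooted tree. At a *decision node*, the policy chooses among at least two children, called actions. At a *chance node*, such as a user reply or tool result, a child is drawn with fixed positive probabilities. The leaves form $\mathcal Y$ and carry the rewards.

Now $\mathcal P$ is a product of simplices, one per decision node. We write $d(\pi)$ for the distribution over leaves and set $V_{\mathrm G}(\pi)=\langle r_{\mathrm G},d(\pi)\rangle$. Definitions 1 and 2 carry over, with (R3) required only for edges whose endpoints induce different leaf distributions. For example, policy gradient with one logit per action and RLOO or GRPO advantages is regular.

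A *fork* is a chance node that lies below some decision node and has two children whose subtrees each contain a decision node. In the simplest case, a model either answers or asks a question, and each of two possible replies calls for a further choice.

**Theorem 2.** *An environment admits a truthful regular rule if and only if it has no fork.*

*Proof sketch (full proof in Appendix A.5).* Without a fork, the environment reduces to independent single-turn problems. With a fork, choose a reward under which avoiding the fork is exactly as good as entering it and getting one of two branches right. These ties force the rate of improvement to be a function of the current expected reward alone. The function vanishes at the tied value and is positive on both sides, so its derivative there is zero. A subadditivity inequality shows that the same derivative is positive. ∎

The obstruction disappears if regularity is dropped, even if the policy remains the only state.

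**Theorem 3.** *In every environment there are maps $\Phi_t^r$ on full-support policies, continuous in $t$, with $\Phi_0^r$ the identity and $\Phi^r_{t+s}=\Phi_t^r\circ\Phi_s^r$, such that training by $\pi_t^r=\Phi_t^r\pi_0$ is truthful and converges to the maximal expected reward.*

*Proof sketch (full proof in Appendix A.6).* Represent the policy as a mixture of deterministic policies in which good choices on different branches occur together. Then run a quantile rule on the mixture. The coupling requires sorting probabilities across branches, which is not an analytic operation. ∎

## 4 Application I: When Is Ranking Accuracy the Right Metric?

Shang et al. [1] showed that ranking accuracy misjudges errors under policy gradient. Under quantile rules, a weighted version of it measures their effect exactly.

**Proposition 1** (Proof in Appendix A.7). *Let $F$ be a quantile rule with concave speed. Let $r_{\mathrm P}$ have no ties, let $\pi_0$ have full support, and let $t>0$. Then*
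$$V_{\mathrm G}(\pi_t^{r_{\mathrm G}})-V_{\mathrm G}(\pi_t^{r_{\mathrm P}})=\sum_{\substack{r_{\mathrm G}(y)>r_{\mathrm G}(z)\\ r_{\mathrm P}(y)<r_{\mathrm P}(z)}}\kappa_{yz}\,\pi_0(y)\pi_0(z)\,\big(r_{\mathrm G}(y)-r_{\mathrm G}(z)\big),$$
*where each $\kappa_{yz}>0$ is an average of values of $-\Gamma_t''$. For the pairwise rule, $2(e^t-1)e^{-2t}\le\kappa_{yz}\le2(e^t-1)e^{t}$.*

Such a proxy is therefore benign if it ranks no pair incorrectly, and strictly harmful at all positive times otherwise. For the pairwise rule, the loss is comparable to the ranking error on pairs drawn from $\pi_0$, weighted by the ground truth gap. The constants depend only on $t$.

## 5 Application II: How Much Can Partial Rewards Cost?

Let $S$ be the set of fully correct outputs. Under policy gradient, rewarding partially correct outputs can delay the learning of $S$ by an unbounded factor [1]. Under a quantile rule there is no delay, since $\pi_t^r(S)=\Gamma_t(\pi_0(S))$ whenever $S$ is a top set of $r$. Natural gradient GRPO lies between these cases.

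**Proposition 2** (Proof in Appendix A.8). *Consider natural policy gradient with GRPO advantages and group size $N$. If $S$ is a top set of $r$, then for all $r'$, $\pi_0$, and $t\ge0$,*
$$\pi^{r}_{(N-1)t}(S)\ \ge\ \pi_t^{1_S}(S)\ \ge\ \pi_t^{r'}(S).$$
*No factor smaller than $N-1$ is valid for all output sets.*

Thus binary rewards are optimal for learning $S$, and partial rewards cost a factor of at most $N-1$. Applying the result to every top set of $r_{\mathrm G}$ and using Equation (1), we also see that no reward error accelerates this rule by more than that factor.

## 6 Related Work

**Beneficial reward errors.** The optimal reward framework of Singh et al. [15] rests on the observation that a limited learner may do best with a reward other than its designer's. Razin et al. [2] and Shang et al. [1] proved results of this kind for policy gradient. Theorem 1 places both their negative results and the positive result for Best-of-$N$ [2, Proposition 1] within one classification. Other work changes the parameterization or the update to escape suboptimal policies faster [6, 7]. It studies convergence under a given reward and does not ask whether that reward is the best one to supply.

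**Rank-based updates.** For concave $\psi$, Equation (3) is the information-geometric optimization flow of Ollivier et al. [10] on the simplex, with selection weight $\psi'$. Its invariance to monotone reward transformations and its improvement of quantiles are established in [10, 11]. Closed dynamics for cumulative probabilities are familiar from tournament selection [14], and iterated Best-of-$N$ has been used for alignment [12, 13]. These works adopt ranks as a design choice, whereas we derive them from truthfulness. Rank-based advantages have also been combined with ordinary gradients [8, 9]. Yu [9] observed that the probability of the best output can then decrease, which is consistent with Corollary 1.

**Mechanism design.** The threshold of three outputs recalls the Gibbard–Satterthwaite theorem [16]. With several agents, incentive compatibility and a continuity condition can force ordinality [17], and strategic labelers have been studied in RLHF [20]. Our setting has one agent, for whom choosing the best point of any fixed convex set is truthful. The restriction comes from requiring truthfulness at all times under repeated application of one rule. We borrow the convexity formulation of truthfulness [18], the reduction to local deviations [19], the notion of observability [21], and the representation of policies as mixtures of deterministic ones [23].

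## 7 Conclusion

The presumption that the ground truth is the best reward to train on holds for one family of regular single-turn rules. It fails for every regular rule once the environment has a fork. Hence the beneficial errors found in [1] cannot be removed from linear softmax policy gradient by changing features or group advantages.

### 7.1 Limitations and Future Work

**Beyond regular rules.** Analyticity cannot simply be omitted from Theorem 1. For $n=3$, cut the simplex into three triangles at its center and run the pairwise rule in the barycentric coordinates of each. The resulting rule is Lipschitz and truthful and satisfies (R2) and (R3), but it never leaves the center. Memory also matters: a procedure that returns the best policy in a growing KL ball around $\pi_0$ is truthful. We do not classify non-analytic rules, or optimizers and networks with internal state.

**Size of the benefit.** Theorems 1 and 2 identify when beneficial errors exist, but not how large the benefit is. Proposition 2 bounds it for one rule. The smallest worst-case benefit attainable by a regular rule in a given environment with forks remains open.

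## References

[1] S. Shang, H. Strauss, S. Wei, S. Arora, N. Razin. When errors can be beneficial: A categorization of imperfect rewards for policy gradient. arXiv:2604.25872, 2026.

[2] N. Razin, Z. Wang, H. Strauss, S. Wei, J. D. Lee, S. Arora. What makes a reward model a good teacher? An optimization perspective. arXiv:2503.15477, 2025.

[3] S. Kakade. A natural policy gradient. NeurIPS, 2001.

[4] Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

[5] A. Ahmadian et al. Back to basics: Revisiting REINFORCE-style optimization for learning from human feedback in LLMs. ACL, 2024.

[6] J. Mei et al. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[7] J. Mei, I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.

[8] K. Choi et al. GOPO: Policy optimization using ranked rewards. arXiv:2602.03876, 2026.

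[9] H. Yu. Ordinal credit assignment: Multi-step reinforcement learning from comparisons alone. arXiv:2605.06375, 2026.

[10] Y. Ollivier, L. Arnold, A. Auger, N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. JMLR, 2017.

[11] Y. Akimoto, Y. Ollivier. Objective improvement in information-geometric optimization. FOGA, 2013.

[12] P. G. Sessa et al. BOND: Aligning LLMs with Best-of-N distillation. arXiv:2407.14622, 2024.

[13] T. Yang et al. Faster WIND: Accelerating iterative Best-of-N distillation for LLM alignment. arXiv:2410.20727, 2024.

[14] T. Blickle, L. Thiele. A comparison of selection schemes used in evolutionary algorithms. Evolutionary Computation, 1996.

[15] S. Singh, R. L. Lewis, A. G. Barto, J. Sorg. Intrinsically motivated reinforcement learning: An evolutionary perspective. IEEE Transactions on Autonomous Mental Development, 2010.

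[16] A. Gibbard. Manipulation of voting schemes: A general result. Econometrica, 1973.

[17] L. Ehlers, D. Majumdar, D. Mishra, A. Sen. Continuity and incentive compatibility in cardinal mechanisms. Journal of Mathematical Economics, 2020.

[18] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. Journal of Mathematical Economics, 1987.

[19] G. Carroll. When are local incentive constraints sufficient? Econometrica, 2012.

[20] T. Kleine Buening et al. Strategyproof reinforcement learning from human feedback. arXiv:2503.09561, 2025.

[21] R. Hermann, A. J. Krener. Nonlinear controllability and observability. IEEE Transactions on Automatic Control, 1977.

[22] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[23] H. W. Kuhn. Extensive games and the problem of information. Contributions to the Theory of Games II, 1953.

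## A Deferred Proofs

### A.1 Notation and Basic Facts

Let $F$ be truthful and regular. In the single-turn setting, put $d(\pi)=\pi$. Extend $F$ to all $r\in\mathbb R^{\mathcal Y}$ by setting $F(\cdot,r):=F(\cdot,r/\|r\|_\infty)$ when $\|r\|_\infty>1$. The extension is truthful and regular.

Let $\Phi_t^r$ be the flow of $F(\cdot,r)$. It is analytic, preserves faces, and is $e^{Lt}$-Lipschitz by Grönwall's inequality. Since $F$ vanishes at vertices, it is uniformly bounded. By continuity, truthfulness holds from every $\pi\in\mathcal P$:
$$W_t(\pi,r):=\langle r,d(\Phi_t^r\pi)\rangle=\max_{r'}\langle r,d(\Phi_t^{r'}\pi)\rangle. \tag{4}$$
Thus $W_t(\pi,\cdot)$ is finite and convex, with subgradient $d(\Phi_t^r\pi)$ at $r$. A finite convex function is differentiable almost everywhere, and every selection of subgradients is continuous at each point of differentiability [22, Sections 24–25].

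Differentiating Equation (4) at $t=0$ gives
$$h(\pi,r):=\langle r,Dd(\pi)F(\pi,r)\rangle=\max_{r'}\langle r,Dd(\pi)F(\pi,r')\rangle. \tag{5}$$
So $h(\pi,\cdot)$ is continuous and subadditive. By (R2), the values of $h(\cdot,r)$ on a face depend only on the restriction of $\langle r,d(\cdot)\rangle$ to that face. The map $d$ is affine on edges, so Equation (5) and (R3) also give:

**(E)** At an interior point of an edge, all rewards that strictly prefer a given endpoint move the policy toward it at the same positive speed.

### A.2 Two Consequences of Truthfulness

**Lemma 1 (Ties).** *Let $\mathcal Q$ be a face of $\mathcal P$. Suppose that $d$ maps its relative interior diffeomorphically onto a relatively open convex set $O$. Let an edge of $\mathcal Q$ have endpoints $\pi^\pm$ with $E:=d(\pi^+)-d(\pi^-)\ne0$. If $\langle r,E\rangle=0$, then $W_t(\cdot,r)$ and $h(\cdot,r)$, viewed as functions on $O$, are constant on segments parallel to $E$.*

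*Proof.* It suffices to treat $W_t$. By continuity in $r$, it also suffices to treat almost every $r$ in the hyperplane $E^\perp$. We may therefore assume that the restriction of $W_s(\pi,\cdot)$ to $E^\perp$ is differentiable at $r$ for all $(s,\pi)$ in a countable dense subset of $[0,\infty)\times\mathcal Q$.

By the Arzelà–Ascoli theorem, there are $\epsilon_k\downarrow0$ such that $F(\cdot,r\pm\epsilon_kE)$ converge uniformly on $\mathcal Q$ to Lipschitz fields $F^\pm$. By Grönwall's inequality, their flows converge to the flows $\Phi^\pm$ of $F^\pm$. Taking limits in Equation (4), both vectors $d(\Phi_s^\pm\pi)$ are subgradients of $W_s(\pi,\cdot)$ at $r$, and
$$W_s(\pi,r)=\langle r,d(\Phi_s^\pm\pi)\rangle. \tag{6}$$

The two subgradients differ by a multiple of $E$ for $(s,\pi)$ in the dense set, and hence for all $(s,\pi)$. Differentiating at $s=0$ gives
$$Dd(\pi)\big(F^+(\pi)-F^-(\pi)\big)=c(\pi)E$$
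for a continuous function $c$. By (E), $c$ is positive at the midpoint of the edge. It is therefore positive on a nonempty open subset of the relative interior of $\mathcal Q$.

Equation (6) and the semigroup property give $W_t(\Phi_s^\pm\pi,r)=W_{t+s}(\pi,r)$. Subtract these two identities and differentiate at $s=0$. This gives $c\cdot\partial_EW_t(\cdot,r)=0$ on $O$. The analytic function $\partial_EW_t(\cdot,r)$ thus vanishes on a nonempty open set, and so on all of $O$. ∎

In the single-turn setting, call $r_0$ *observable* if there is some $\pi^*\in\mathcal P$ at which no nonzero $\xi$ with $\xi(\mathcal Y)=0$ satisfies $D_\pi W_t(\pi^*,r_0)\,\xi=0$ for all $t\ge0$.

**Lemma 2 (Rigidity).** *If $r_0$ is observable, then $F(\cdot,r)=F(\cdot,r_0)$ for all $r$ in a neighborhood of $r_0$.*

*Proof.* Choose a finite set of times $T$ such that $(W_t(\cdot,r_0))_{t\in T}$ has injective differential at $\pi^*$. There are then $c>0$ and a relatively open neighborhood $U\subseteq\mathcal P$ of $\pi^*$ such that $\max_{t\in T}|W_t(z,r_0)-W_t(z',r_0)|\ge2c\|z-z'\|$ on $U$.

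Integrating subgradients along a segment gives
$$W_t(z,r)-W_t(z,r_0)=\int_0^1\big\langle r-r_0,\Phi_t^{r_0+\lambda(r-r_0)}z\big\rangle\,d\lambda,$$
which is $e^{Lt}\|r-r_0\|$-Lipschitz in $z$. Hence, for all $r$ in a small ball $B$ around $r_0$,
$$\max_{t\in T}|W_t(z,r)-W_t(z',r)|\ge c\|z-z'\|\qquad(z,z'\in U). \tag{7}$$

Fix $\pi\in U$. Take $s>0$ small enough that $z(r):=\Phi_s^r\pi$ lies in $U$ for every $r$. For $r,r'\in B$ and $t\in T$, put
$$a=\Phi^r_{t+s}\pi=\Phi_t^rz(r),\qquad a_1=\Phi^{r'}_{t+s}\pi,\qquad a_2=\Phi_t^{r'}z(r).$$
Apply truthfulness from $\pi$ for $j=1$ and from $z(r)$ for $j=2$. It gives $\langle r',a_j-a\rangle\ge0\ge\langle r,a_j-a\rangle$, so
$$0\le\langle r',a_j-a\rangle\le\|r'-r\|\,\|a_j-a\|.$$
Now $\langle r',a_1\rangle=W_t(z(r'),r')$ and $\langle r',a_2\rangle=W_t(z(r),r')$. Equation (7) therefore yields
$$c\,\|z(r')-z(r)\|\le\|r'-r\|\max_{t\in T,\ j\in\{1,2\}}\|a_j-a\|. \tag{8}$$
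In particular, $z(\cdot)$ is Lipschitz on $B$.

For fixed $(t,z)$, the subgradient selection $r'\mapsto\Phi_t^{r'}z$ is continuous at almost every $r$. The flows are locally Lipschitz in $(t,z)$, uniformly in $r'$. Using a countable dense set of pairs $(t,z)$, almost every $r$ is thus a continuity point for all pairs at once. At such an $r$, the maximum in Equation (8) tends to zero as $r'\to r$.

So the Lipschitz map $z(\cdot)$ has zero derivative almost everywhere and is constant on $B$. Since this holds for all small $s$, we get $F(\pi,r)=F(\pi,r_0)$ for $\pi\in U$ and $r\in B$. Analyticity extends the equality to $\mathcal P$. ∎

### A.3 Proof of Theorem 1

**Statement 2 implies 3, and 3 implies 1.** Restricting Equation (2) to an edge shows that $\psi$ is analytic, hence Lipschitz. Let $\pi_t$ be an absolutely continuous path with $\dot\pi_t=F(\pi_t,r_t)$ almost everywhere, for any rewards $r_t$. Then $\frac{d}{dt}\pi_t(S)\le\psi(\pi_t(S))$, so scalar comparison gives $\pi_t(S)\le\Gamma_t(\pi_0(S))$. Training on $r_{\mathrm G}$ attains equality on all of its top sets. This proves Statement 3, and Equation (1) gives Statement 1. The argument also applies when $n=2$.

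**Statement 1 implies 2.**

*Step 1: a common speed.* Let $S$ be a nonempty proper subset of $\mathcal Y$. The reward $1_S$ is orthogonal to $e_y-e_z$ whenever $y$ and $z$ are both in $S$ or both outside it. These directions span the level sets of $\pi(S)$. By Lemma 1 and continuity, $h(\pi,1_S)=\psi_S(\pi(S))$ for some function $\psi_S$, with $\psi_S(0)=\psi_S(1)=0$ by (R2).

For $y\in S$ and $z\notin S$, the rewards $1_{\{y\}}$, $1_S$, and $1_{\mathcal Y\setminus\{z\}}$ agree on the edge between $y$ and $z$. Hence $\psi_{\{y\}}=\psi_S=\psi_{\mathcal Y\setminus\{z\}}$. Given two outputs $y,y'$, a third output $z$ gives $\psi_{\{y\}}=\psi_{\mathcal Y\setminus\{z\}}=\psi_{\{y'\}}$. So all $\psi_S$ equal one function $\psi$. It is analytic on $[0,1]$ and, by (E), positive on $(0,1)$. Equation (5) now gives the inequality in Equation (2).

Subadditivity of $h$, applied to two singletons, gives $\psi(a+b)\le\psi(a)+\psi(b)$ for $a,b\ge0$ with $a+b\le1$. Therefore $0<\psi(1/2)\le j\,\psi(1/(2j))$ for every integer $j\ge1$. Letting $j\to\infty$, and using $\psi\ge0=\psi(1)$, we obtain
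$$\psi'(0)>0\ge\psi'(1). \tag{9}$$

It remains to prove equality on top sets. We do so for policies on a face with $k$ outputs, by induction on $k$. The case $k=2$ follows from (E).

For $k\ge3$, restrict $F$ to the face and freeze the rewards outside it at arbitrary values. This gives a truthful regular rule on $k$ outputs with the same function $h$. Steps 2 and 3 concern this rule.

*Step 2: every reward without ties is observable.* Label the outputs so that $r(1)>\dots>r(k)$. Use the coordinates $x_j=\pi(\{1,\dots,j\})$ for $1\le j\le k-1$, and let $Q(x):=(\psi(x_1),\dots,\psi(x_{k-1}))$.

By induction, $F(\cdot,r)-Q$ vanishes on the facets $\{x_1=0\}$ and $\{x_{k-1}=1\}$. Their tangent spaces together span $\mathbb R^{k-1}$. Hence $F(\cdot,r)$ and $Q$ have the same value and the same differential at every point of their intersection.

Choose $\pi^*$ with $0=x_1<x_2<\dots<x_{k-1}=1$. Its trajectory stays in that intersection, so the variational equation gives $D\Phi_t^r(\pi^*)=\operatorname{diag}(\Gamma_t'(x_j))$. Thus
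$$D_\pi W_t(\pi^*,r)\,\xi=\sum_{j=1}^{k-1}\big(r(j)-r(j+1)\big)\,\xi_j\,\Gamma_t'(x_j).$$
We must show that the functions $t\mapsto\Gamma_t'(x_j)$ are linearly independent on $[0,\infty)$. They are analytic on $\mathbb R$, so any linear relation extends to $\mathbb R$.

Let $\omega(t):=\frac{d}{dt}\Gamma_t(1/2)=\psi(\Gamma_t(1/2))$. This is a probability density on $\mathbb R$ that tends to zero at $\pm\infty$. For $1<j<k-1$, write $x_j=\Gamma_{\tau_j}(1/2)$. The $\tau_j$ are distinct, and
$$\Gamma_t'(x_j)=\frac{\psi(\Gamma_t(x_j))}{\psi(x_j)}=\frac{\omega(t+\tau_j)}{\psi(x_j)}.$$
A linear relation therefore has the form
$$c_1e^{\psi'(0)t}+\sum_{1<j<k-1}c_j\,\omega(t+\tau_j)+c_{k-1}e^{\psi'(1)t}=0\qquad(t\in\mathbb R).$$
By Equation (9), letting $t\to+\infty$ gives $c_1=0$. Letting $t\to-\infty$ then gives $c_{k-1}=0$. The Fourier transform of $\omega$ is nonzero near the origin, so $\sum_jc_je^{i\zeta\tau_j}=0$ for all small $\zeta$. Since the $\tau_j$ are distinct, the remaining coefficients vanish.

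*Step 3: equality on top sets.* The rewards inducing a given strict ordering $\sigma$ form an open convex cone. By Lemma 2, $F(\cdot,r)$ equals a single field $F^\sigma$ on this cone. By continuity, $h(\pi,r)=\langle r,F^\sigma(\pi)\rangle$ on its closure. The closure contains $1_S$ for each initial segment $S$ of $\sigma$, so $F^\sigma(\pi)(S)=\psi(\pi(S))$.

Now let $r$ be arbitrary. Up to an additive constant, $r=\sum_j\delta_j1_{S_j}$, where the $S_j$ are its nonempty proper top sets and $\delta_j>0$. Choose an ordering $\sigma$ that sorts $r$. Then
$$\sum_j\delta_jF(\pi,r)(S_j)=h(\pi,r)=\langle r,F^\sigma(\pi)\rangle=\sum_j\delta_j\psi(\pi(S_j)).$$
By Step 1, each term on the left is at most the corresponding term on the right. So all are equal, completing the induction.

**Small errors suffice.** This is the chaining argument of [19]. Suppose that no pair of rewards within distance $\delta$ gives a beneficial error. Join any $r_0=r_{\mathrm G}$ to any $r_J=r_{\mathrm P}$ by equally spaced rewards $r_j$, at spacing below $\delta$. Put $v_j:=\pi_t^{r_{j+1}}-\pi_t^{r_j}$. Then $\langle r_j,v_j\rangle\le0\le\langle r_{j+1},v_j\rangle$, so
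$$\langle r_0,v_j\rangle=\langle r_j,v_j\rangle-j\langle r_{j+1}-r_j,v_j\rangle\le0.$$
Summing over $j$ proves truthfulness.

**Possible speeds.** Let $n\ge4$. Take a reward without ties that ranks outputs $1,2,3$ first, in that order. Give these outputs probabilities $a,b,b$, where $a+2b\le1$. By Equation (2),
$$\psi(a)+\psi(a+2b)=F(\pi,r)(\{1,2\})+F(\pi,r)(\{1,3\})\le2\psi(a+b).$$
So $\psi$ is concave. Its other properties were shown in Step 1.

Conversely, let $\psi$ have the stated properties. Define $F$ by Equation (3), breaking ties in a fixed order. This rule is regular. Moreover, $F(\pi,r)(S)$ is the integral of the non-increasing function $\psi'$ over a subset of $[0,1]$ of measure $\pi(S)$. For a top set, that subset is $[0,\pi(S)]$. This proves Equation (2). ∎

### A.4 Proof of Corollary 1

For policy gradient at $\pi=ue_y+(1-u)e_z$,
$$F(\pi,r)(y)=u(1-u)\,\|\phi(y)-\phi(z)\|^2\,g(\pi,r)(y)=O(u^2).$$
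If the rule were truthful, its speed would satisfy $\psi'(0)=0$, contradicting Equation (9).

Natural gradient GRPO with $N=2$ is the pairwise rule. For $N\ge3$, consider three outputs with rewards $(1,\mu,0)$, where $0<\mu<1$. On their face, $g(\pi,r)(1)$ is a homogeneous polynomial of degree $N$. Its coefficient of $\pi(1)\pi(2)\pi(3)^{N-2}$ is $N-1$ times the first advantage of the group $(1,\mu,0,\dots,0)$.

That advantage tends to $\sqrt{N-1}$ as $\mu\to0$ and to $\sqrt{(N-2)/2}$ as $\mu\to1$. A homogeneous polynomial is determined by its values on the simplex, so $g(\cdot,r)(1)$ depends on $\mu$. For a quantile rule it would equal $\psi(\pi(1))$. ∎

### A.5 Proof of Theorem 2

**Environments with a fork.** Suppose that $F$ is truthful and regular. Let $s_0$ be a decision node above a fork. Let $s_1,s_2$ be decision nodes in the subtrees of two different children of the fork.

Fix deterministic choices at all other decision nodes, following the paths to $s_1$ and $s_2$ where applicable. At $s_0$, allow the action toward the fork, with probability $m$, and one other action. At $s_1$ and $s_2$, allow two actions each, the first having probability $p$ and $q$, respectively. This defines a face $\mathcal Q=[0,1]^3$ on which
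$$d=d_0+mE_0+uE_1+vE_2,\qquad u:=mp,\quad v:=mq.$$

The vectors $E_0,E_1,E_2$ are linearly independent. Indeed, only $E_0$ is nonzero on the leaves below the other action at $s_0$, while $E_1$ and $E_2$ are nonzero and have disjoint supports. So $d$ identifies the open cube with the convex set $O=\{0<u<m<1,\ 0<v<m\}$. In the coordinates $(m,u,v)$, the edge directions include
$$(0,1,0),\qquad(0,0,1),\qquad(1,i,j)\ \text{ for } i,j\in\{0,1\}.$$

Every linear function $\ell$ of $(m,u,v)$ is, up to a constant, an expected reward on $\mathcal Q$. Let $h_\ell$ be the corresponding function $h$. Each of the four functions
$$m,\qquad u,\qquad m-u,\qquad w:=u+v-m$$
vanishes on two independent edge directions. By Lemma 1, each satisfies $h_\ell=b_\ell(\ell)$ on $O$, for a function $b_\ell$ that is analytic on the open interval $\ell(O)$. This interval is $(0,1)$ for the first three and $(-1,1)$ for $w$. By continuity, the identity holds at every point of $\mathcal Q$ where $\ell$ lies in this interval.

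On the edge $p=q=1$ we have $m=u=w$. On the edge $p=q=0$ we have $m-u=m$. So all four functions $b_\ell$ agree on $(0,1)$. Write $b:=b_w$. Subadditivity gives $h_m\le h_u+h_{m-u}$, that is, $b(m)\le b(u)+b(m-u)$ for $0<u<m<1$. Hence
$$b(1/2)\le j\,b(1/(2j))\qquad\text{for every integer } j\ge1. \tag{10}$$

On the same two edges, $w=m$ and $w=-m$, respectively. By (E), $b$ is positive on $(0,1)$ and on $(-1,0)$. The vertex $(m,p,q)=(1,1,0)$ is stationary and has $w=0$, so $b(0)=0$. Thus zero is an interior minimum of $b$, and $b'(0)=0$. Letting $j\to\infty$ in Equation (10) gives $b(1/2)\le0$, a contradiction.

**Environments without a fork.** The decision nodes with no decision node above them are reached with fixed probabilities, and their subtrees have disjoint parameters. We can treat these subtrees separately, so assume that the root is a decision node.

Since there is no fork, each action leads to at most one next decision node. Call a maximal sequence of successive actions from the root a *script*. Let $x(z)$ be the product of the action probabilities in script $z$. Let $d_z$ be the leaf distribution obtained by following $z$ until the episode ends. Then $x$ is a distribution over scripts and $d(\pi)=\sum_zx(z)d_z$.

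Put $A(z):=\sum_{z'}x(z')\operatorname{sign}\langle r,d_z-d_{z'}\rangle$. Let $\bar A(s)$ be the mean of $A$ when the script leading to $s$ is continued according to $\pi$. Define $\bar A(s,a)$ likewise, with action $a$ taken at $s$. These are polynomials in $\pi$. Set
$$\frac{d}{dt}\pi(a\mid s)=\pi(a\mid s)\big(\bar A(s,a)-\bar A(s)\big).$$
The differences telescope along a script, and $\bar A$ vanishes at the root by antisymmetry. So $\dot x(z)=x(z)A(z)$. This is the pairwise rule on scripts with rewards $\langle r,d_z\rangle$, and it is truthful.

Only finitely many polynomial fields occur, so (R1) holds, and (R2) is immediate. On an edge as in (R3), $x$ is supported on two scripts with different leaf distributions. A reward can prefer either one, which gives (R3). ∎

### A.6 Proof of Theorem 3

A *plan* at node $s$ is the leaf distribution induced from $s$ by a deterministic policy. Its *value* is its inner product with $r$.

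**Construction.** Given $r$ and a full-support $\pi$, we define right-continuous step functions $\sigma_s$ from $(0,1)$ to plans at $s$.

- At a leaf $y$, let $\sigma_y\equiv e_y$.
- At a chance node with children $c$ and probabilities $p_c$, let $\sigma_s:=\sum_cp_c\sigma_c$.
- At a decision node, scale the steps of each $\sigma_c$ in length by $\pi(c\mid s)$. Lay all steps end to end in order of decreasing value. Break ties by a fixed order on children, and then by the order within $\sigma_c$.

By induction, the value of $\sigma_s(U)$ is non-increasing in $U$, the first step is an optimal plan, and $\int_0^1\sigma_s$ is the leaf distribution of $\pi$ from $s$. In particular, $\sigma_s$ determines the policy below $s$.

For every increasing homeomorphism $\eta$ of $(0,1)$, the function $\sigma_s\circ\eta$ is again the step function of a full-support policy. This also follows by induction. At a chance node, apply the same $\eta$ to each child. At a decision node, $\eta$ changes only the lengths of the steps. Take the new total length of the steps from child $c$ as its probability, and apply the hypothesis to their normalized lengths. The merge order does not depend on lengths, so it is unchanged.

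Let $\sigma$ be the step function of $\pi$ at the root, and let
$$\Gamma_t(u)=\frac{e^tu}{1+(e^t-1)u} \tag{11}$$
be the flow of the pairwise rule. Define $\Phi_t^r\pi$ as the policy with step function $\sigma\circ\Gamma_t^{-1}$. The semigroup property and continuity in $t$ follow from those of $\Gamma_t$. Also,
$$d(\Phi_t^r\pi)=\int_0^1\sigma(U)\,\Gamma_t'(U)\,dU.$$
As $t\to\infty$, the weight of the first step tends to one, so the expected reward tends to its maximum.

**Truthfulness.** We claim that at each node $s$ there are linear functionals $\ell_\tau$, piecewise constant in $\tau\in(-1,1)$, that involve only the leaves below $s$ and satisfy:

- (a) For every plan $z$ at $s$, we have $\ell_\tau(z)\in\{0,1\}$ and $\langle r,z\rangle=-1+\int_{-1}^1\ell_\tau(z)\,d\tau$.
- (b) For almost every $\tau$, we have $\ell_\tau(\sigma_s(U))=1$ exactly when $\langle r,\sigma_s(U)\rangle>\tau$.

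At a leaf $y$, take $\ell_\tau(z)=z(y)$ if $r(y)>\tau$, and $\ell_\tau=0$ otherwise. At a decision node, sum the functionals of the children.

At a chance node, pool the functionals $\ell_\tau^c/p_c$ of the children, giving them measure $p_c\,d\tau$. The total measure is two, and (a) holds for the pooled family. Along $\sigma_s$, each member is the indicator of an initial interval of $(0,1)$. Reindex the family by $\tau\in(-1,1)$, preserving measure, in decreasing order of the length of this interval. For each $U$, the set $\{\tau:\ell_\tau(\sigma_s(U))=1\}$ is then an initial interval of $(-1,1)$. By (a), its length is $1+\langle r,\sigma_s(U)\rangle$. This proves (b) and the claim.

Apply the claim at the root with $r=r_{\mathrm G}$. Let $\sigma'$ be the step function of the same policy $\pi$ under a proxy $r_{\mathrm P}$. The set $I_\tau:=\{U:\ell_\tau(\sigma'(U))=1\}$ has measure $\ell_\tau(d(\pi))$. Since $\Gamma_t'$ is non-increasing,
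$$\ell_\tau\big(d(\Phi_t^{r_{\mathrm P}}\pi)\big)=\int_{I_\tau}\Gamma_t'(U)\,dU\le\Gamma_t\big(\ell_\tau(d(\pi))\big).$$
When $r_{\mathrm P}=r_{\mathrm G}$, property (b) makes $I_\tau$ an initial interval, and equality holds. Integrating over $\tau$ and using (a) proves truthfulness. ∎

### A.7 Proof of Proposition 1

To an ordering of the outputs, associate the distribution that gives each initial segment $S$ probability $\Gamma_t(\pi_0(S))$. The ordering of $r_{\mathrm P}$ gives $\pi_t^{r_{\mathrm P}}$. By Equation (1), any ordering that sorts $r_{\mathrm G}$ gives ground truth value $V_{\mathrm G}(\pi_t^{r_{\mathrm G}})$.

Start from the ordering of $r_{\mathrm P}$ and swap adjacent, incorrectly ranked pairs until none remain. Each incorrectly ranked pair is swapped exactly once. Suppose that $y$ moves ahead of $z$, and that the outputs before them have initial probability $a$. The probability transferred from $z$ to $y$ is
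$$-\int_0^{\pi_0(y)}\!\!\int_0^{\pi_0(z)}\Gamma_t''(a+\alpha+\beta)\,d\beta\,d\alpha.$$
Summing the resulting gains gives the identity.

The function $\psi$ is analytic, concave, and not affine, so $\psi'$ is strictly decreasing. Hence $\Gamma_t'(u)=\exp\int_0^t\psi'(\Gamma_s(u))\,ds$ is strictly decreasing, and $\kappa_{yz}>0$. For the pairwise rule, Equation (11) gives $-\Gamma_t''(u)=2e^t(e^t-1)/(1+(e^t-1)u)^3$, which yields the stated bounds. ∎

### A.8 Proof of Proposition 2

Consider a group with $k$ samples in $S$. For any reward, the Cauchy–Schwarz inequality gives
$$\sum_{i:\,y_i\in S}A_i=\sum_iA_i\big(1_S(y_i)-k/N\big)\le\sqrt{k(N-k)},$$
with equality for the reward $1_S$.

Now suppose that $S$ is a top set of $r$ and $0<k<N$. Sort the group by decreasing reward. Let $B^{(j)}$ be the advantage vector of a group with $j$ ones followed by $N-j$ zeros. A sorted vector with sum zero has the form $A=\sum_{j=1}^{N-1}c_jB^{(j)}$ with $c_j\ge0$. Both $A$ and the $B^{(j)}$ have norm $\sqrt N$, so $\sum_jc_j\ge1$ by the triangle inequality.

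The first $k$ entries of $B^{(j)}$ sum to $k\sqrt{(N-j)/j}$ if $j\ge k$, and to $(N-k)\sqrt{j/(N-j)}$ if $j\le k$. Hence
$$\sum_{i:\,y_i\in S}A_i\ge\frac{\min\{k,N-k\}}{\sqrt{N-1}}\ge\frac{\sqrt{k(N-k)}}{N-1}.$$

Let $\chi(u):=\frac1N\mathbb E\sqrt{K(N-K)}$ for $K\sim\operatorname{Bin}(N,u)$. Taking expectations over groups gives
$$g(\pi,r')(S)\le\chi(\pi(S))=g(\pi,1_S)(S)\le(N-1)\,g(\pi,r)(S).$$
Scalar comparison with $\dot u=\chi(u)$ proves both inequalities.

For sharpness, let $S=\{y_\star\}$ with $r(y_\star)=1$ and $\pi_0(y_\star)=p$. Add $J$ equally likely outputs with rewards $1-\epsilon^j$, for $j=1,\dots,J$. By symmetry of the samples, $g(\pi_0,r)(S)=p\,\mathbb E[A_1\mid y_1=y_\star]$.

Suppose that $y_1=y_\star$ and all samples are distinct. As $\epsilon\to0$, the sorted advantages tend to $B^{(N-1)}$, so $A_1\to1/\sqrt{N-1}$. Under $1_S$, the same group has $A_1=\sqrt{N-1}$. Given $y_1=y_\star$, the samples are distinct with probability tending to one as $p\to0$ and $J\to\infty$. Since advantages are bounded, the ratio of the two initial speeds can be made arbitrarily close to $N-1$. Any smaller factor therefore fails for small $t$. ∎
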